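# LARGE DEVIATIONS FOR DISTRIBUTION-FREE CELLS

Claude

*Autonomous unpublished manuscript*

> Let a sample of size $n$ from an absolutely continuous distribution $F$ on $R^d$ be used to divide $R^d$ into $k$ cells. The rule of division is called distribution-free if the joint law of the $F$-probabilities of the cells does not depend on $F$. It is shown that, for a nonrandomized rule symmetric in the observations, this law must be the Dirichlet law of $k$ spacings between univariate order statistics. Asymmetry or discrete randomization produces only mixtures of these laws. With continuous randomization the conclusion fails: a distribution-free region is constructed whose probability is $q+O_P(1/n)$, and for $k=2$ all attainable large deviation rate functions are determined. Finally, the comparison of Witting's and Pearson's $\chi^2$ tests left open by Sievers (1975) is carried out, for a fixed number of cells and for an increasing number of equiprobable cells. In the latter case, against an alternative $G$ with $\int (dF/dG)^2dG<\infty$ which his cells detect, Pearson's test is infinitely more efficient than the test based on any symmetric nonrandomized distribution-free rule.

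*AMS subject classifications.* Primary 60F10; Secondary 62G15, 62G20, 62G30.

*Key words and phrases.* Large deviations, order statistics, statistically equivalent blocks, tolerance regions, exact slope.

## 1. Notation and main results

Let $\mathcal P$ denote the absolutely continuous distributions on $R^d$, and let $\mathbf X=(X_1,\dots,X_n)$ be an independent sample from $F\in\mathcal P$. Let $\omega$ be an auxiliary random variable or random sequence, with a fixed law, independent of $\mathbf X$. A *rule* is a Borel function $\ell(\omega,\mathbf x,y)$ with values in $\{1,\dots,k\}$. Its *cells* and their *contents* are
$$B_j=\{y\in R^d:\ell(\omega,\mathbf X,y)=j\},\qquad V_j=F(B_j),\qquad j=1,\dots,k .$$
Nothing is assumed about the shape of the cells.

The rule is *distribution-free* if $\mathbf V=(V_1,\dots,V_k)$ has the same law for all $F\in\mathcal P$. It is *discrete* if $\omega$ takes countably many values; this includes all nonrandomized rules. It is *symmetric* if it depends neither on $\omega$ nor on the order of the observations.

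For nonnegative integers $\alpha_1,\dots,\alpha_k$ with sum $n+1$, let $D(\boldsymbol\alpha)$ be the law obtained by adding the $n+1$ spacings of a uniform sample of size $n$ in groups of sizes $\alpha_1,\dots,\alpha_k$. This is the Dirichlet law, a zero parameter giving a zero coordinate. For probability vectors put
$$K(\mathbf q,\mathbf v)=\sum_j q_j\log(q_j/v_j),\qquad \delta(\mathbf v,\mathbf q)=\sum_j (v_j-q_j)^2/q_j .$$
A sequence $\mathbf V_n$ *has rate function* $I$ if $I$ is lower semicontinuous and $n^{-1}\log P(\mathbf V_n\in A)$ has upper limit at most $-\inf_A I$ for closed $A$ and lower limit at least $-\inf_A I$ for open $A$.

Sievers (1975, Section 4) showed that when $d=1$ and the cells are bounded by selected order statistics, the contents have rate function $K(\mathbf q,\cdot)$, where $\mathbf q$ is their limit. He used this to express the exact slope of the $\chi^2$ test of Witting (1959), and left open its comparison with Pearson's test, which uses fixed cells. This paper determines what other distribution-free cells could achieve, in any dimension, and then makes the comparison.

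THEOREM 1.1. *For every discrete rule there are a mixture $M$ of the laws $D(\boldsymbol\alpha)$ and a sequence $F_1,F_2,\dots$ in $\mathcal P$ such that the law of $\mathbf V$ under $F_r$ converges weakly to $M$ as $r\to\infty$. If the rule is symmetric, $M$ is a single $D(\boldsymbol\alpha)$.*

Each $D(\boldsymbol\alpha)$ is obtained by cutting $R^d$ into slabs at the first coordinates of the observations and grouping the slabs. Hence the following corollary is immediate.

COROLLARY 1.1. *The laws of the contents of symmetric distribution-free rules are exactly the $D(\boldsymbol\alpha)$. Those of discrete distribution-free rules are exactly the mixtures of the $D(\boldsymbol\alpha)$.*

COROLLARY 1.2. *Let $k$ be fixed. Suppose the contents $\mathbf V_n$ of a sequence of discrete distribution-free rules converge in probability to a vector $\mathbf q$ with positive coordinates. Then for open $A$,*
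$$\liminf n^{-1}\log P(\mathbf V_n\in A)\ge-\inf_{\mathbf v\in A}K(\mathbf q,\mathbf v).$$
*If the rules are symmetric, $\mathbf V_n$ has rate function $K(\mathbf q,\cdot)$.*

The restriction to discrete rules cannot be removed. For $0<q,v<1$ let
$$H(q,v)=\log\max\{q/v,\ (1-q)/(1-v)\}.$$

THEOREM 1.2. *For $n\ge2$ and $0<q<1$ there is a randomized rule with two cells such that, under every atomless $F$ on $R^d$, the content $V_1$ has density*
$$n\exp\{-(n-1)H(q,v)\},\qquad 0<v<1. \tag{1.1}$$

Under (1.1) the error $V_1-q$ is of order $1/n$, whereas for order statistics it is of order $n^{-1/2}$. The next theorem shows that the rate $H(q,\cdot)$ is the largest possible, and identifies all the others.

THEOREM 1.3. *Let $I:[0,1]\to[0,\infty]$ be lower semicontinuous with minimum $0$. There is a sequence of distribution-free rules with two cells, arbitrary randomization being allowed, whose first contents have rate function $I$, if and only if*
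$$I(v)\le I(q)+H(q,v)\qquad\text{for all } q,v\in(0,1). \tag{1.2}$$

The rates attainable by general randomized rules with $k\ge3$ are not determined here.

Section 3 evaluates the tail probabilities of the two $\chi^2$ statistics, and Section 4 compares the tests. For fixed $k$ both slopes are given in closed form (Theorem 4.1). For $k\to\infty$ equiprobable cells, Theorem 4.2 treats every symmetric distribution-free rule when $\int(dF/dG)^2dG<\infty$. On the line it also treats every continuous alternative supported by the same interval as $F$.

Rules with Dirichlet contents were constructed by Wilks (1941), Wald (1943), Tukey (1947), Fraser (1953) and Kemperman (1956). The same Beta law governs the coverage of split conformal predictors (Vovk (2012)). Recently Ndiaye (2025) used optimal transport to form cells whose expected contents are distribution-free. In the converse direction, Robbins (1944) showed under regularity conditions that distribution-free tolerance limits on the line are order statistics, and Fraser and Guttman (1956) gave a criterion for a region to be distribution-free. Corollary 1.1 determines the possible laws in every dimension.

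The idea of choosing a distribution under which an arbitrary nonrandomized procedure acts nearly like a rank procedure is due to Yu and Chow (1991). They used it for minimax estimation of a univariate distribution function. The proof of Theorem 1.1 is a version of that idea based on Ramsey's theorem. Theorems 1.2 and 1.3 appear to have no earlier counterpart.

## 2. Proof of theorems

We use the theorem of Ramsey (1930): if the $(n+1)$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $(n+1)$-element subsets of one color.

PROOF OF THEOREM 1.1. Let the values of $\omega$ be $1,2,\dots$. For each $\omega$, Lebesgue's density theorem shows that almost every point of $(R^d)^{n+1}$ is a density point of the level set of $\ell(\omega,\cdot)$ containing it. There is therefore a sequence $z_1,z_2,\dots$ in $R^d$ such that every $(z_{i_1},\dots,z_{i_{n+1}})$ with distinct indices has this property for every $\omega$. Indeed, almost every sequence of independent uniform points in a cube will do.

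For fixed $\omega$, color a set of $n+1$ indices by the list of values of $\ell(\omega,\cdot)$ at the $(n+1)!$ arrangements of the corresponding points. Repeated use of Ramsey's theorem gives infinite sets $N_1\supset N_2\supset\cdots$ such that $N_r$ is of one color for each $\omega\le r$. Thus there is a function $\lambda$, not depending on $r$, such that
$$\ell(\omega,z_{i_1},\dots,z_{i_n},z_i)=\lambda(\omega,\pi,g) \tag{2.1}$$
for $\omega\le r$ and distinct $i_1,\dots,i_n,i\in N_r$. Here $\pi$ is the order pattern of $(i_1,\dots,i_n)$ and $g$ is the number of these indices below $i$.

Choose $r$ indices in $N_r$. Let $C_1,\dots,C_r$ be cubes of equal side centered at the corresponding points, numbered in increasing order of the indices. Take the side so small that, for each $\omega\le r$ and each product of $n+1$ different cubes, $\ell(\omega,\cdot)$ equals its value at the center except on a fraction at most $1/r$ of the product. Let $F_r$ be the average of the uniform distributions on these cubes.

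Generate a sample $X_1,\dots,X_{n+1}$ from $F_r$ by taking independent uniform variables $U_1,\dots,U_{n+1}$ on $(0,1)$ and drawing $X_i$ uniformly from $C_{\lceil rU_i\rceil}$. Now let $\pi$ and $g$ be computed from the $U_i$. By (2.1),
$$P\{\ell(\omega,\mathbf X,X_{n+1})\ne\lambda(\omega,\pi,g)\}\le P(\omega>r)+\binom{n+1}{2}\frac1r+\frac1r . \tag{2.2}$$

Condition on $\omega$ and on $(U_i,X_i)$ for $i\le n$. The conditional probability that $\ell(\omega,\mathbf X,X_{n+1})=j$ is $V_j$. The conditional probability that $\lambda(\omega,\pi,g)=j$ is
$$V_j'=\sum_{g:\,\lambda(\omega,\pi,g)=j}S_g,$$
where $S_0,\dots,S_n$ are the spacings of $U_1,\dots,U_n$. Hence $E|V_j-V_j'|$ is at most the right side of (2.2), which tends to zero.

The spacings are independent of $(\omega,\pi)$. So the law $M$ of $\mathbf V'$ is a mixture of the $D(\boldsymbol\alpha)$, and it does not depend on $r$. For a symmetric rule $\lambda$ depends on $g$ alone, and $M$ is a single $D(\boldsymbol\alpha)$. ∎

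PROOF OF COROLLARY 1.2. The coordinates of $D(\boldsymbol\alpha)$ have means $\alpha_j/(n+1)$ and variances at most $1/n$. Hence $\boldsymbol\alpha/(n+1)\to\mathbf q$ in probability under the mixing distributions of Corollary 1.1.

When all $\alpha_j\ge1$, put $N=n+1-k$ and $w_j=(\alpha_j-1)/N$. By Stirling's formula, $D(\boldsymbol\alpha)$ has density $\exp\{-NK(\mathbf w,\mathbf v)+O(\log n)\}$, uniformly in $\boldsymbol\alpha$ and $\mathbf v$. The lower bound follows from the continuity of $K$ at pairs of positive vectors. For symmetric rules $\mathbf w$ is nonrandom and tends to $\mathbf q$. The upper bound then follows from the joint lower semicontinuity of $K$ and the compactness of the simplex. ∎

PROOF OF THEOREM 1.2. By applying a Borel injection of $R^d$ into $[0,1)$, we may assume that $F$ is an atomless distribution on $[0,1)$. Let $\Pi_1=\{[0,1)\}$. For $t\ge2$, obtain the partition $\Pi_t$ from $\Pi_{t-1}$ by bisecting the leftmost of its longest intervals. Let $\tau$ be the first $t$ for which the $n$ observations lie in different intervals of $\Pi_t$. It is finite with probability one.

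The cell $B_1$ is formed from the intervals of $\Pi_\tau$ as follows.

(a) Each interval containing an observation contributes its part to the left of that observation.

(b) Each other interval is included with probability $q$, independently of everything else.

Let $f$ be a polynomial, and let $\Psi$ be a polynomial with $\Psi^{(n)}=f$. For a given $t$, let $a_1,\dots,a_t$ be the $F$-probabilities of the intervals of $\Pi_t$, numbered so that the two new halves come first. Define
$$\Phi_t(x_1,\dots,x_t)=E\,\Psi\Big(\sum_i a_i\xi_i\Big),\qquad \phi_t(x)=\Phi_t(x,\dots,x),$$
where the $\xi_i$ are independent Bernoulli variables with means $x_i$.

The polynomial $\Phi_t$ is affine in each variable, and $\partial_i$ acts on it by taking the difference between $\xi_i=1$ and $\xi_i=0$. Writing each difference as an integral gives, for a set $S$ of $n$ indices,
$$\partial_S\Phi_t(q,\dots,q)=\Big(\prod_{i\in S}a_i\Big)\,Ef\Big(\sum_{i\in S}a_iU_i+\sum_{i\notin S}a_i\xi_i\Big). \tag{2.3}$$
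Here the $U_i$ are uniform on $(0,1)$, the $\xi_i$ have mean $q$, and all are independent.

For $t\ge2$, the event $\tau=t$ occurs exactly when the observations occupy $n$ different intervals of $\Pi_t$, including both new halves. A given such set $S$ is occupied with probability $n!\prod_{i\in S}a_i$. Given this, the parts in (a) have independent contents distributed as $a_iU_i$, since $F$ is atomless. Thus (2.3) yields
$$E[f(V_1);\tau=t]=n!\sum_{S\supset\{1,2\},\,|S|=n}\partial_S\Phi_t(q,\dots,q)=\frac{n!}{(n-2)!}\,\psi_t^{(n-2)}(q), \tag{2.4}$$
where $\psi_t(x)=\partial_1\partial_2\Phi_t(x,\dots,x)$. The last equality holds because $\partial_1\partial_2\Phi_t$ is affine in each of $x_3,\dots,x_t$ and free of $x_1,x_2$.

The function $\phi_{t-1}$ is obtained from the expectation defining $\phi_t$ by taking $\xi_1=\xi_2$. Comparing the probabilities of the four values of $(\xi_1,\xi_2)$ in the two cases gives
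$$\phi_t(x)-\phi_{t-1}(x)=x(x-1)\psi_t(x). \tag{2.5}$$

Let $\Lambda$ denote the divided difference of order $n$ at the points $0,1,q,\dots,q$, with $q$ repeated $n-1$ times. Then $\Lambda[x(x-1)\psi]$ is the divided difference of $\psi$ at the remaining points $q,\dots,q$, which is $\psi^{(n-2)}(q)/(n-2)!$. By (2.4) and (2.5),
$$E[f(V_1);\tau=t]=n!\,(\Lambda\phi_t-\Lambda\phi_{t-1}).$$

This sum telescopes. We have $\Lambda\phi_1=0$, since $\phi_1$ is affine and $n\ge2$. Since $\max_i a_i\to0$, Chebyshev's inequality gives $\phi_t\to\Psi$ pointwise on $[0,1]$. The degree of $\phi_t$ is at most that of $\Psi$, so $\Lambda\phi_t\to\Lambda\Psi$. Hence
$$Ef(V_1)=n!\,\Lambda\Psi ,$$
and the right side does not involve $F$.

The Hermite–Genocchi formula states that $n!$ times the divided difference of $\Psi$ at $x_0,\dots,x_n$ is $E\Psi^{(n)}(\sum x_gS_g)$, where the $S_g$ are uniform spacings (see Curry and Schoenberg (1966)). Since moments determine a law on $[0,1]$, it follows that $V_1$ is distributed as $W_1+qW_2$, where $(W_0,W_1,W_2)$ has law $D(1,1,n-1)$.

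Now $W_2$ has density $n(n-1)s^{n-2}(1-s)$. Given $W_2=s$, the variable $W_1+qW_2$ is uniform on $[qs,\,qs+1-s]$. This interval contains $v$ if and only if $s\le e^{-H(q,v)}$. Integrating $n(n-1)s^{n-2}$ over these $s$ gives (1.1). ∎

LEMMA 2.1. *Let $V$ be the first content of any distribution-free rule. For $0<\varepsilon<1$ and continuous $f\ge0$,*
$$Ef(V)\ge(1-\varepsilon)^n\,E\big[Vf((1-\varepsilon)V+\varepsilon)+(1-V)f((1-\varepsilon)V)\big].$$

PROOF. Fix $F\in\mathcal P$ and let $B_1$ be formed from a sample from $F$. Let $Q_{z,\eta}$ be the uniform distribution on the cube with center $z$ and side $\eta$. The $n$-fold product of $(1-\varepsilon)F+\varepsilon Q_{z,\eta}$ dominates $(1-\varepsilon)^nF^n$. As the rule is distribution-free,
$$Ef(V)\ge(1-\varepsilon)^nEf\big((1-\varepsilon)F(B_1)+\varepsilon Q_{z,\eta}(B_1)\big).$$
Integrate with respect to $F(dz)$ and let $\eta\to0$. By the density theorem, $Q_{z,\eta}(B_1)\to1_{B_1}(z)$ for $F$-almost all $z$. The result follows by bounded convergence. ∎

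PROOF OF THEOREM 1.3. Suppose the first contents $V_n$ have rate function $I$, and let $0<q<v<1$. Apply Lemma 2.1 with $1-\varepsilon=(1-v)/(1-q)=e^{-H(q,v)}$. Take $0\le f\le1$, equal to $1$ within $\eta$ of $v$ and to $0$ beyond $2\eta$. This gives
$$P(|V_n-v|\le2\eta)\ge(q-\eta)\,e^{-nH(q,v)}\,P(|V_n-q|<\eta).$$
Hence $\inf_{|w-v|\le2\eta}I(w)\le I(q)+H(q,v)$ for small $\eta$, and lower semicontinuity gives (1.2). The case $v<q$ follows by interchanging the cells.

Conversely, assume (1.2). On $(0,1)$ the function $I$ is then either identically infinite, or finite and continuous. Let $\nu$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$. Draw $Q$ from the distribution $Z_n^{-1}e^{-(n-1)I}d\nu$. The normalizing constant satisfies $\log Z_n=o(n)$, because $I$ vanishes at an endpoint or at a point of continuity.

Take $B_1=\emptyset$ if $Q=0$ and $B_1=R^d$ if $Q=1$. Otherwise use the rule of Theorem 1.2 with $q=Q$. The resulting rule is distribution-free.

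Its content has masses $Z_n^{-1}e^{-(n-1)I(v)}$ at $v=0,1$. By (1.1) and (1.2), its density on $(0,1)$ is at most $nZ_n^{-1}e^{-(n-1)I(v)}$. This proves the upper bound, and also the lower bound at the endpoints. At an interior point $v$ with $I(v)<\infty$, the lower bound follows from the continuity of $I$, since $V_n-Q\to0$ in conditional probability, uniformly in $Q$. ∎

## 3. Results for the $\chi^2$ statistics

Let $T_n=\delta(\mathbf V,\mathbf q)$, where the cells come from a symmetric distribution-free rule and the contents are computed under the null distribution $F$. Let $T_n'=\delta(\mathbf N/n,\mathbf q)$ be Pearson's statistic, where $\mathbf N$ is the vector of counts in fixed cells with $F$-probabilities $\mathbf q$. By Corollary 1.1, the null law of $T_n$ is the same as for the corresponding cells bounded by univariate order statistics.

Write $\kappa(a,b)=K((a,1-a),(b,1-b))$. For a positive probability vector $\mathbf q$ with $k\ge 2$, put
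$$p=\min_jq_j,\qquad u(t)=p+\{tp(1-p)\}^{1/2}.$$

THEOREM 3.1. *For $0\le t\le(1-p)/p$,*
$$\inf\{K(\mathbf q,\mathbf v):\delta(\mathbf v,\mathbf q)\ge t\}=\kappa(p,u(t)), \tag{3.1}$$
$$\inf\{K(\mathbf v,\mathbf q):\delta(\mathbf v,\mathbf q)\ge t\}=\kappa(u(t),p). \tag{3.2}$$

The minimization (3.2) goes back to Hoeffding (1965). Zhou and Jammalamadaka (1989) derived exact slopes for a class of statistics of finitely many spacings, and obtained some results for increasing $k$. The following short argument gives both identities.

PROOF. The maximum of $\delta(\cdot,\mathbf q)$ is $(1-p)/p$, attained only when all mass is in a cell with $q_j=p$. The endpoint cases are therefore clear. Both right sides increase with $t$, so it is enough to minimize over $\delta(\mathbf v,\mathbf q)=t$ with $0<t<(1-p)/p$.

Under the weights $\mathbf q$, the numbers $z_j=v_j/q_j$ have mean $1$ and variance $t$. The Cauchy–Schwarz inequality gives $(z_j-1)^2\le t(1-q_j)/q_j$, so that $z_j\le b=u(t)/p$. Put $a=(1-u(t))/(1-p)$. The law with masses $p$ at $b$ and $1-p$ at $a$ also has mean $1$ and variance $t$.

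Let $f(z)$ be $-\log z$ or $z\log z$. In both cases $f'''<0$. Let $Q$ be the quadratic which agrees with $f$ at $b$ and is tangent to it at $a$. For $0<z\le b$ there is $\zeta>0$ with
$$f(z)-Q(z)=\tfrac16f'''(\zeta)(z-a)^2(z-b)\ge0,$$
and the inequality extends to $z=0$. Hence
$$\sum q_jf(z_j)\ge\sum q_jQ(z_j)=pf(b)+(1-p)f(a).$$
Equality holds if $z_j=b$ in one smallest cell and $z_j=a$ in all the others. ∎

In the rest of this section
$$n+1=km,\qquad k\to\infty,\qquad \mathbf q=(1/k,\dots,1/k),$$
where the integer $m\ge1$ may vary with $k$ in any manner. The expected contents are taken to be $1/k$, so that $\mathbf V$ has null law $D(m,\dots,m)$.

THEOREM 3.2. *If $\liminf t>0$ and $t/k\to0$, then under the null hypothesis*
$$-\log P(T_n\ge1/m+t)\sim n(t/k)^{1/2}, \tag{3.3}$$
$$-\log P(T_n'\ge1/m+t)\sim\tfrac12\,n(t/k)^{1/2}\log(kt). \tag{3.4}$$

Estimates of the type (3.4) are due to Quine and Robinson (1985). A proof is included because one argument yields both statements for every $m$. It uses the truncation method familiar from Nagaev (1969).

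LEMMA 3.1. *If $\mathbf N$ is multinomial with $n\to\infty$ trials, at most $2n$ cells and probabilities $r_j$, then $\sum(N_j/n)^2=1/n+(1+o_P(1))\sum r_j^2$.*

PROOF. Put $\rho=\sum r_j^2\ge1/(2n)$. The variable $\sum N_j^2-n$ counts ordered pairs of different trials falling in the same cell. Its mean is $n(n-1)\rho$. Its variance is at most
$$2n^2\rho+4n^3\sum r_j^3\le2n^2\rho+4n^3\rho^{3/2}=o(n^4\rho^2).\qquad ∎$$

PROOF OF THEOREM 3.2. Put $b=(kt)^{1/2}$. Then $b\to\infty$, $b/k\to0$ and $\log n=o(mb)$. The right sides of (3.3) and (3.4) are asymptotic to $mb$ and $mb\log b$.

*Upper bounds.* Let $\xi_1,\dots,\xi_k$ be independent, each gamma with shape $m$ in the first case and Poisson with mean $m$ in the second. Put $S=\sum\xi_j$ and $U_j=(\xi_j-m)^2/m$. Note that $\sum U_j\ge m^{-1}\sum(\xi_j-S/k)^2$.

In the gamma case, $\boldsymbol\xi/S$ has the law of $\mathbf V$ and is independent of $S$. The event $S\ge km$ has probability tending to $\frac12$, and on it $\sum U_j\ge kmT_n$.

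In the Poisson case, the event $S=n$ has probability of order $n^{-1/2}$. Given this event, $\boldsymbol\xi$ is multinomial and $\sum U_j\ge(n/(n+1))^2kmT_n'$.

It is therefore enough to prove, for $u\sim mb^2$, that
$$P\Big(\sum U_j\ge k+u\Big)\le\exp\{-(1-o(1))\,mh(b)\}, \tag{3.5}$$
where $h(z)=z-\log(1+z)$ in the gamma case and $h(z)=(1+z)\log(1+z)-z$ in the Poisson case.

Let $Y_j=mh(\xi_j/m-1)$. Chernoff's inequality gives $P(Y_j\ge y)\le2e^{-y}$, so $Ee^{sY_j}\le2/(1-s)$ for $0<s<1$. Since $h''$ decreases, so does $h(z)/z^2$. Thus the increasing function $\phi(x)=mh((x/m)^{1/2})$ satisfies $Y_j\ge\phi(U_j)$, and $\phi(x)/x$ decreases. In particular $\phi$ is subadditive. Also $\phi(u)\sim mh(b)$, and $\phi(\gamma u)\sim\gamma^{1/2}\phi(u)$ for fixed $\gamma>0$.

Fix $0<\eta<1$, and put $\gamma=\eta^2/4$ and $J=\lceil1/\gamma\rceil$. Let $U_j'=U_j1\{U_j\le\gamma u\}$. On the event in (3.5), either $\sum U_j'\ge k+\eta u$, or the terms exceeding $\gamma u$ have sum at least $(1-\eta)u$.

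In the latter case some $J$ of the $U_j$ have sum at least $(1-\eta)u$. The corresponding $Y_j$ then have sum at least $(1-\eta)\phi(u)$. The probability of this is at most
$$(2k/\eta)^J\exp\{-(1-\eta)^2\phi(u)\}.$$

For the former case put $\theta=\phi(\gamma u)/(2\gamma u)$. Then $\theta\to0$ and $\theta U_j'\le Y_j/2$. We have $EU_j=1$, and each moment of $U_j$ is bounded uniformly in $m$. By Hölder's inequality,
$$Ee^{\theta U_j'}\le1+\theta+\theta^2E(U_j^2e^{Y_j/2})\le\exp(\theta+C\theta^2)$$
for an absolute constant $C$. Since $k=O(u)$, the probability of the former case is at most
$$\exp(-\theta\eta u+Ck\theta^2)=\exp\{-(1+o(1))\phi(u)\}.$$
Letting $\eta\to0$ proves (3.5).

*Lower bounds.* Let $y$ be the first content or the first relative frequency. Let $\mathbf V'$ be the vector of the other $k-1$, rescaled to have sum $1$. Either statistic equals
$$ky^2+(1-y)^2k\sum V_j'^2-1 .$$
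Suppose $(1+\eta)b/k\le y\le(1+2\eta)b/k$. Conditionally on $y$, we have $k\sum V_j'^2=1+1/m+o_P(1)$. This follows from the gamma representation and Chebyshev's inequality in the first case, and from Lemma 3.1 in the second. Since $y\to0$ and $ky^2\ge(1+\eta)^2t$, the statistic exceeds $1/m+t$ with conditional probability tending to one.

In the first case, $y$ has density
$$n\binom{n-1}{m-1}y^{m-1}(1-y)^{n-m}\ge(ky)^{m-1}(1-y)^n\ge(1-y)^n$$
on the indicated range. This range therefore has probability at least $\exp\{-(1+2\eta+o(1))mb\}$.

In the second case take $x=\lceil(1+\eta)nb/k\rceil$. Then
$$P(N_1=x)\ge(n/(kx))^xe^{-2m}=\exp\{-(1+\eta+o(1))mb\log b\}.$$
Letting $\eta\to0$ completes the proof. ∎

## 4. Applications

EXAMPLE (a). *Tolerance regions.* Take $k=2$ and $0<v_1<q<v_2<1$. For any discrete rule, distribution-free or not, Theorem 1.1 gives
$$\sup_{F\in\mathcal P}P(V_1\notin[v_1,v_2])\ge\min_{0\le j\le n+1}P(\beta_j\notin[v_1,v_2]),$$
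where $\beta_j$ is the first coordinate of $D(j,n+1-j)$. Equality is attained by a half-space through one observation. Thus Wilks's limits are exactly minimax for this criterion among all discrete rules, for every $n$ and $d$.

For the rule of Theorem 1.2, on the other hand, every atomless $F$ gives
$$P(V_1\notin[v_1,v_2])=q\Big(\frac{v_1}{q}\Big)^n+(1-q)\Big(\frac{1-v_2}{1-q}\Big)^n .$$
The exponents here are linear in the deviations from $q$, while $\kappa(q,v)$ is quadratic. The region is finely scattered and is not proposed as a prediction set of small volume. It shows that distribution-freeness alone does not impose the Beta law or the $n^{-1/2}$ scale.

EXAMPLE (b). *A fixed number of cells.* Let $d=1$, and let $F$ have a positive density on an interval. Let $G$ be an alternative whose quantiles of orders $q_1+\cdots+q_j$, $j<k$, are unique. Denote by $\mathbf r$ the $G$-probabilities of the intervals cut by these quantiles of $F$. Denote by $\mathbf s$ the $F$-probabilities of the intervals cut by these quantiles of $G$.

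Sievers (1975, (4.3) and (4.4)), using Bahadur (1971), expressed the exact slopes $c$ of Witting's test and $c'$ of Pearson's test as twice the infima in (3.1) and (3.2), at $t=\delta(\mathbf s,\mathbf q)$ and $t=\delta(\mathbf r,\mathbf q)$ respectively.

THEOREM 4.1. *In this setting,*
$$c=2\kappa\big(p,\,u(\delta(\mathbf s,\mathbf q))\big),\qquad c'=2\kappa\big(u(\delta(\mathbf r,\mathbf q)),\,p\big).$$
*If $\delta(\mathbf r,\mathbf q)=\delta(\mathbf s,\mathbf q)=t>0$, then $c'-c$ has the sign of $(1-2p)^2/(p(1-p))-t$.*

PROOF. The formulas follow from Theorem 3.1. Put $\Delta(u)=\kappa(u,p)-\kappa(p,u)$. Then $\Delta(p)=\Delta'(p)=\Delta(1-p)=0$, and
$$\Delta''(u)=\frac{(u-p)(1-2u)}{u^2(1-u)^2}.$$
So $\Delta$ is strictly convex on $(p,\frac12)$ and strictly concave on $(\frac12,1)$. It is therefore positive on $(p,1-p)$ and negative on $(1-p,1]$. Finally, $u(t)=1-p$ exactly when $t=(1-2p)^2/(p(1-p))$. ∎

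Suppose, for instance, that $F$ has a positive symmetric density on the whole line, that $G\ne F$ is a translate of $F$, and that $q_j=1/k$. By reflection, $\mathbf s$ is $\mathbf r$ in reverse order. Hence Pearson's test has the larger slope if and only if
$$\delta(\mathbf r,\mathbf q)<(k-2)^2/(k-1).$$
Witting's test always has the larger slope when $k=2$. For $k\ge3$, Pearson's slope is larger for small shifts and Witting's for large ones.

EXAMPLE (c). *An increasing number of cells.* Return to the setting of Theorem 3.2, and let the sample come from a fixed $G\ne F$. Let $L_n$ and $L_n'$ be minus the logarithms of the levels attained by $T_n$ and $T_n'$. Let $\mathbf r$ be the vector of $G$-probabilities of Pearson's cells. Put
$$\chi^2(F,G)=\int(dF/dG-1)^2\,dG,$$
with the value $\infty$ if $F$ is not absolutely continuous with respect to $G$.

THEOREM 4.2. *Let $n+1=km$ and $k\to\infty$, all cells having null probability or expected null content $1/k$.*

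(i) *Let $F,G\in\mathcal P$ satisfy $\chi^2(F,G)<\infty$, and assume $\liminf\delta(\mathbf r,\mathbf q)>0$. Then, in any dimension and for every sequence of symmetric distribution-free rules,*
$$L_n/L_n'=O_P\big((\log k)^{-1/2}\big).$$

(ii) *Let $F\ne G$ be continuous distributions on the line whose supports are the same interval, and use the cells of Example* (b). *Then*
$$\frac{L_n}{L_n'}\,\Big(\frac{\delta(\mathbf r,\mathbf q)}{\delta(\mathbf s,\mathbf q)}\Big)^{1/2}\log k$$
*is bounded away from $0$ and $\infty$ in probability.*

(iii) *If in* (ii) *both $\chi^2(F,G)$ and $\chi^2(G,F)$ are finite, then*
$$\frac{L_n}{L_n'}=(1+o_P(1))\,\frac{2}{\log k}\Big\{\Big(1+\frac1m\Big)\frac{\chi^2(F,G)}{\chi^2(G,F)}\Big\}^{1/2}.$$

PROOF. Theorem 3.2 holds for every sequence $t$ satisfying its hypotheses. It therefore holds uniformly on $\varepsilon\le t\le\varepsilon_nk$ whenever $\varepsilon>0$ and $\varepsilon_n\to0$, and may be applied at random values of $t$. Also, whenever $\liminf\delta(\mathbf r,\mathbf q)>0$, Lemma 3.1 gives
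$$T_n'-1/m=(1+o_P(1))\,\delta(\mathbf r,\mathbf q). \tag{4.1}$$

(i) By (4.1), (3.4) and the monotonicity of tail probabilities, there is $c_1>0$ such that $L_n'\ge c_1nk^{-1/2}\log k$ with probability tending to one.

By Corollary 1.1, the vector $(G(B_j))$ has law $D(m,\dots,m)$. For a gamma variable $\xi$ with shape $m$ we have $Ee^{\xi/(2m)}\le2$. Hence $\max_jkG(B_j)\le5\log k$ with probability tending to one. On this event the Cauchy–Schwarz inequality gives
$$1+T_n=k\sum F(B_j)^2\le k\sum G(B_j)\int_{B_j}(dF/dG)^2dG\le5(1+\chi^2(F,G))\log k .$$
By (3.3), $L_n=O_P(n(k^{-1}\log k)^{1/2})$, which proves (i).

(ii) and (iii). Let $\mu$ be the atomless measure on $[0,1]$ with distribution function $F\circ G^{-1}$. Let $J_1,\dots,J_k$ be the consecutive intervals of length $1/k$. Let $I_1,\dots,I_k$ be the intervals cut by every $m$th order statistic of the uniform sample $G(X_i)$. Then $s_j=\mu(J_j)$ and $V_j=\mu(I_j)$.

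We have $\delta(\mathbf s,\mathbf q)\to\chi^2(F,G)\in(0,\infty]$. The upper bound is Jensen's inequality. For the lower bound, the step densities $ks_j$ converge weakly to $\mu$ as measures, and the $L^2$ norm is weakly lower semicontinuous. Similarly $\delta(\mathbf r,\mathbf q)\to\chi^2(G,F)>0$. Since $\max r_j\to0$ and $\max V_j\to0$ in probability, $\delta(\mathbf r,\mathbf q)=o(k)$ and $T_n=o_P(k)$.

Let $I(x)$ be the interval $I_j$ containing a fixed point $x$. It extends at most to the $m$th observation on each side of $x$. Wrapping $[0,1]$ into a circle shows that each of these distances is dominated by a Beta variable with mean $m/(n+1)$. Hence
$$E|I(x)|\le2/k. \tag{4.2}$$

*Suppose first that $\chi^2(F,G)<\infty$.* Then $\mu$ has a density $g$ with $\int g^2=1+\chi^2(F,G)$. Define a random seminorm by $\|f\|_n^2=k\sum_j(\int_{I_j}f)^2$. By Cauchy–Schwarz and (4.2), $E\|f\|_n^2\le2\int f^2$.

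For continuous $f$, the Glivenko–Cantelli theorem, the gamma representation and Chebyshev's inequality give
$$\|f\|_n^2=k\sum_jf(j/k)^2|I_j|^2+o_P(1)=(1+1/m)\int f^2+o_P(1).$$
Approximating $g$ in $L^2$ by continuous functions extends the last expression to $g$. Since $1+T_n=\|g\|_n^2$, we obtain
$$T_n-1/m=(1+1/m)\chi^2(F,G)+o_P(1). \tag{4.3}$$
Part (iii) follows from (4.1), (4.3) and Theorem 3.2.

*Suppose next that $\chi^2(F,G)=\infty$.* We show that $\sum V_j^2/\sum s_j^2$ is bounded away from $0$ and $\infty$ in probability.

An interval $I_i$ meets at most $2+k|I_i|$ of the $J_j$. If it meets $J_j$, it either lies in $J_j$ or contains one of its endpoints $x,x'$. The number just mentioned is then at most $M_j=3+k|I(x)|+k|I(x')|$. Hence
$$\sum_iV_i^2\le\sum_jM_j\sum_i\mu(I_i\cap J_j)^2\le\sum_jM_js_j^2 ,$$
and $EM_j\le7$ by (4.2).

Let $M_j'$ be the number of the $I_i$ meeting $J_j$. It is at most $2$ plus $1/m$ times the number of observations in $J_j$, so $EM_j'\le3$. Two uses of Cauchy–Schwarz give
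$$\sum_iV_i^2\ge\sum_js_j^2/M_j'\ge\Big(\sum_js_j^2\Big)^2\Big/\sum_jM_j's_j^2 .$$
Markov's inequality now proves the assertion.

As $\delta(\mathbf s,\mathbf q)\to\infty$ in this case, $(T_n-1/m)/\delta(\mathbf s,\mathbf q)$ is bounded away from $0$ and $\infty$ in probability. By (4.3), the same is true in the first case. Part (ii) now follows from (4.1) and Theorem 3.2, since $\log(k\delta(\mathbf r,\mathbf q))/\log k$ lies between $1-o(1)$ and $2$. ∎

To illustrate, let $F$ be standard normal. For a normal shift $\theta\ne0$, both divergences equal $e^{\theta^2}-1$, and $L_n/L_n'$ is asymptotic in probability to $2(1+1/m)^{1/2}/\log k$.

For a centered normal alternative with variance $\sigma^2\ne1$, the ratio tends to zero if $\sigma^2>\frac12$, since $\chi^2(F,G)$ is then finite. If $\sigma^2<\frac12$, then $s_1=k^{-\sigma^2+o(1)}$, so $\delta(\mathbf s,\mathbf q)$ grows at least like a power of $k$ while $\delta(\mathbf r,\mathbf q)$ stays bounded. In this case the ratio tends to infinity, so the moment condition in (i) cannot be omitted.
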